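# Order statistics and the free energy of a cosine network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Vaintrob's scaling law for a width-$H$ cosine network with zero target: for $n\ge H$, the free energy $F_H(n)$ has order $\min(\log n/\log\log n,\sqrt H)\,\log n$, with absolute constants. The new step is the lower bound. We sort $m^2$ of the hidden weights and integrate out the readouts of the neurons in positions $1,4,9,\dots,m^2$. This produces a reciprocal Vandermonde determinant, whose singularity is cancelled by the volume available to the weights in between. No singular-value estimate, minor expansion or covering argument is needed. The upper bound follows from Hadamard's inequality. The same two estimates show that $F_H(n)\sim\frac12\sqrt H\log n$ for wide networks far beyond the crossover.

## 1 Overview and results

For a fixed analytic model, singular learning theory gives a free energy asymptotic to $\lambda\log n$, where $n$ is the sample size and $\lambda$ is the real log-canonical threshold (RLCT) [7]. For a tanh network with scalar input and output, $H$ hidden units and zero target, Watanabe [6] proved $\lambda\le\sqrt H/2$, and Aoyagi and Watanabe [1] found the exact value. These results hold $H$ fixed. Vaintrob [5] determined the order of the free energy jointly in $H$ and $n$ for the network

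$$f_{a,w}(x)=\sum_{i=1}^H a_i\cos(w_ix),\qquad x\sim\mathcal N(0,1).$$

The loss is $K(a,w)=\mathbb E_x f_{a,w}(x)^2$. Under the prior all parameters are independent, each $w_i$ is uniform on $[-1,1]$, and each $a_i$ has density $\pi^{-1/2}e^{-a_i^2}$. The partition function and free energy are

$$Z_H(n)=\mathbb E_{a,w}\,e^{-nK(a,w)},\qquad F_H(n)=-\log Z_H(n).$$

We reprove the main theorem of [5]. Throughout, $\asymp$ denotes equality up to positive absolute constant factors.

**Theorem 1.1** (Vaintrob [5, Theorem 1.1])**.** *Put $m_n=\min(\log n/\log\log n,\sqrt H)$. For some absolute constants $c,C>0$, every integer $H\ge1$ and every real $n\ge\max(H,3)$ satisfy*

$$c\,m_n\log n\le F_H(n)\le C\,m_n\log n. \tag{1}$$

*In terms of the crossover scale $(2\sqrt H)!=\Gamma(2\sqrt H+1)$,*

$$F_H(n)\asymp\begin{cases}(\log n)^2/\log\log n,& n\le(2\sqrt H)!,\\[2pt] \sqrt H\log n,& n>(2\sqrt H)!.\end{cases} \tag{2}$$

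For $n\ge16$ the proof gives $c=1/256$ and $C=8$.

**Remark 1.2** (small $n$)**.** The range is written as $n\ge H$ in [5]. A lower cutoff is implicit there, since $m_n$ is negative or undefined for $1\le n\le e$. We prove (1) whenever $n\ge H$ and $n>e$, and we show that $F_H(n)\asymp1$ whenever $H\le n\le16$. Thus every pair with $n\ge H$ is covered.

### 1.1 Proof outline

As in [5], we begin by writing the loss as a sum of squares in the Hermite basis (Section 2). The theorem then follows from two inequalities (Section 3).

For the upper bound we confine the hidden weights to a cube and estimate a Gaussian determinant there. This is the strategy of [5, Lemma 6.1]. The use of a shrinking cube goes back to [6]; see also [8, Section 5]. We shorten the estimate by bounding the determinant by a product of diagonal entries.

The lower bound is the main simplification. Integrating out the readouts of any $m$ neurons gains a factor $n^{-m/2}$, at the price of dividing by a Vandermonde determinant in their squared weights. For a fixed set of $m\ge2$ neurons this reciprocal is not integrable, because weights can collide. In [5] collisions are handled by dividing weight space into separated and clustered configurations and covering the latter.

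Instead, we sort the absolute values of $m^2$ weights and choose the neurons whose ranks are perfect squares. For $m=3$ the picture is

$$\underset{v_1}{\bullet}\ \circ\ \circ\ \underset{v_2}{\bullet}\ \circ\ \circ\ \circ\ \circ\ \underset{v_3}{\bullet}$$

There are $2k$ sorted weights between $v_k$ and $v_{k+1}$, so the density of $v$ is proportional to $\prod_k(v_{k+1}-v_k)^{2k}$. The Vandermonde determinant $\prod_{j<k}(v_k^2-v_j^2)$ is at least this same product. The density divided by the determinant is therefore bounded, and collisions need no separate treatment.

## 2 Model and reduction to a sum of squares

Write $Z(w)=\mathbb E_a\,e^{-nK(a,w)}$. This function is symmetric in $w_1,\dots,w_H$ and even in each of them. We may therefore take the weights to be nonnegative:

$$Z_H(n)=\int_{[0,1]^H}Z(w)\,dw.$$

The normalized Hermite polynomials $\mathrm{He}_j/\sqrt{j!}$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. The odd ones are orthogonal to $\cos(ux)$ by parity. For the even ones, $2k$ Gaussian integrations by parts give

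$$\mathbb E_x\big[\mathrm{He}_{2k}(x)\cos(ux)\big]=(-1)^ku^{2k}\,\mathbb E_x\cos(ux)=(-1)^ku^{2k}e^{-u^2/2}.$$

By Parseval's identity,

$$K(a,w)=\sum_{k\ge0}(A_k\cdot a)^2,\qquad A_k:=\left(\frac{w_i^{2k}\,e^{-w_i^2/2}}{\sqrt{(2k)!}}\right)_{i=1}^H\in\mathbb R^H. \tag{3}$$

## 3 Proof of the main theorem

The two lemmas below hold for all $H\ge1$ and $n>0$.

### 3.1 Upper bound

**Lemma 3.1.** *For every integer $m\ge1$ and every $r\in(0,1]$,*

$$F_H(n)\le H\log\frac1r+\frac m2\log(1+nH)+\frac{nHr^{4m}}{(2m)!}.$$

*Proof.* Let $A$ be the matrix with columns $A_0,\dots,A_{p-1}$. The Gaussian integral, Sylvester's determinant identity and Hadamard's inequality give, in turn,

$$\mathbb E_a\,e^{-n|A^Ta|^2}=\det(I+nAA^T)^{-1/2}=\det(I+nA^TA)^{-1/2}\ge\prod_{k<p}\big(1+n|A_k|^2\big)^{-1/2}.$$

Here Hadamard's inequality is the statement that the determinant of a positive definite matrix is at most the product of its diagonal entries. As $p\to\infty$, the left side tends to $Z(w)$ by (3) and dominated convergence.

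The cube $[0,r]^H$ has volume $r^H$, and on it $|A_k|^2\le Hr^{4k}/(2k)!$. Integrating over this cube alone gives

$$F_H(n)\le H\log\frac1r+\frac12\sum_{k\ge0}\log\Big(1+\frac{nHr^{4k}}{(2k)!}\Big). \tag{4}$$

Bound each summand with $k<m$ by $\log(1+nH)$. For the rest, use $\log(1+t)\le t$ and $\sum_{k\ge m}1/(2k)!\le2/(2m)!$. □

### 3.2 Lower bound

**Lemma 3.2** (square ranks)**.** *For every integer $m\ge1$ with $m^2\le H$,*

$$Z_H(n)\le(m^2)!\,\Big(\frac en\Big)^{m/2}.$$

*Proof.* By symmetry,

$$Z_H(n)=(m^2)!\int_SZ(w)\,dw,\qquad S:=\{w\in[0,1]^H:\ w_1<w_2<\dots<w_{m^2}\}.$$

Put $v_j=w_{j^2}$ and $b_j=a_{j^2}$ for $1\le j\le m$. Exactly $2k$ indices lie strictly between $k^2$ and $(k+1)^2$. On $S$, for $k<m$, their weights form an increasing sequence in $(v_k,v_{k+1})$. The weights with index above $m^2$ range freely over $[0,1]$. Hence the slice of $S$ with a given $v$ has volume

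$$\rho(v)=\prod_{k=1}^{m-1}\frac{(v_{k+1}-v_k)^{2k}}{(2k)!}. \tag{5}$$

Fix $w\in S$. Keeping the first $m$ squares in (3) gives $K(a,w)\ge|Bb+y|^2$, where $y\in\mathbb R^m$ does not depend on $b$ and

$$B=\left(\frac{v_j^{2k}\,e^{-v_j^2/2}}{\sqrt{(2k)!}}\right)_{0\le k<m,\ 1\le j\le m}.$$

For $j\le k$ we have $v_{k+1}^2-v_j^2\ge v_{k+1}^2-v_k^2\ge(v_{k+1}-v_k)^2$. Vandermonde's formula therefore gives

$$\det B=e^{-|v|^2/2}\prod_{k=1}^{m-1}\frac{\prod_{j=1}^k(v_{k+1}^2-v_j^2)}{\sqrt{(2k)!}}\ \ge\ e^{-m/2}\rho(v).$$

The prior density of $b$ is at most $\pi^{-m/2}$. So, for any values of the other readouts,

$$\mathbb E_b\,e^{-nK(a,w)}\le\pi^{-m/2}\int_{\mathbb R^m}e^{-n|Bb+y|^2}\,db=\frac{n^{-m/2}}{\det B}\le\frac{(e/n)^{m/2}}{\rho(v)}.$$

Averaging over those readouts gives the same bound for $Z(w)$. By (5), the integral of $Z(w)$ over each slice is at most $(e/n)^{m/2}$. Since $v$ ranges over a subset of $[0,1]^m$, the lemma follows. □

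### 3.3 Choice of parameters

*Proof of Theorem 1.1.* Write $M=\log n$, $L=M/\log M$ and $s=\sqrt H$, so that $m_n=\min(L,s)$.

*Bounded range.* If $H\le n\le16$, there are finitely many possible $H$, and

$$0<F_H(1)\le F_H(n)\le F_H(16)<\infty.$$

Thus $F_H(n)\asymp1$. For $e<n\le16$ we also have $M\asymp1$ and $1\le m_n\le4$, which gives (1). For $3\le n\le16$ we have $L\asymp1$ as well, which gives (2).

From now on $n\ge\max(H,16)$. Then $M>e$ and $1\le\log M\le\sqrt M$, so $\sqrt M\le L\le M$.

*Upper bound in (1).* Since $H\le n$, Lemma 3.1 gives

$$F_H(n)\le H\log\frac1r+\frac32\,mM+\frac{n^2r^{4m}}{(2m)!}.$$

First take $r=1$ and $m=\lceil4L\rceil\le5L$. Then $\log(2m)!\ge m\log m\ge4L\log\sqrt M=2M$, so

$$F_H(n)\le\tfrac{15}2LM+1\le8LM.$$

Next take $m=\lceil s\rceil\le2s$ and $r=n^{-1/(2m)}$. Then

$$F_H(n)\le\tfrac12sM+3sM+1\le4sM.$$

Together these give $F_H(n)\le8m_nM$.

*Lower bound in (1).* Take $m=\lceil m_n/32\rceil$. Either $m=1$ or $m\le m_n/16\le L/16\le M$. In both cases $m^2\le H$ and $4m\log m\le M/4$. Lemma 3.2 and $\log\big((m^2)!\big)\le2m^2\log m$ give

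$$F_H(n)\ge\frac m2\big(M-1-4m\log m\big)\ge\frac{mM}8\ge\frac{m_nM}{256}.$$

*The form (2).* Let $g(t)=t\log(2t)$ for $t\ge1$. Stirling's formula gives $\log\Gamma(2s+1)\asymp g(s)$, and $\sqrt M\le L\le M$ gives $M\asymp g(L)$. If $n\le\Gamma(2s+1)$, then $g(L)=O(g(s))$. Since $g(t)/t$ is positive and increasing, this forces $L=O(s)$, so $m_n\asymp L$. If $n>\Gamma(2s+1)$, the same reasoning gives $s=O(L)$, so $m_n\asymp s$. Hence (2) follows from (1). □

### 3.4 The coefficient beyond the crossover

Although the proof is complete, it is worth recording that the same estimates identify the leading constant in the second regime.

**Proposition 3.3.** *For all $H\ge1$ and $n\ge1$,*

$$\Big|F_H(n)-\tfrac12\sqrt H\log n\Big|\le\tfrac12\log n+2H\log(2H).$$

*In particular, $F_H(n)\sim\frac12\sqrt H\log n$ if $H\to\infty$ and $\log n/(\sqrt H\log H)\to\infty$.*

*Proof.* Lemma 3.2 with $m=\lfloor\sqrt H\rfloor$ gives

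$$F_H(n)\ge\tfrac12(\sqrt H-1)\log n-\tfrac12\sqrt H-H\log H,$$

which implies the lower estimate.

For the upper estimate, put $m=\lceil\sqrt H\rceil$ and take $r=n^{-1/(4m)}$ in (4). A summand with $k<m$ is at most $(1-k/m)\log n+\log(2H)$. The remaining summands total at most $2H/(2m)!\le2$. Therefore

$$F_H(n)\le\Big(\frac H{4m}+\frac{m+1}4\Big)\log n+\frac m2\log(2H)+1\le\tfrac12(\sqrt H+1)\log n+2H\log(2H).\qquad\square$$

## 4 Discussion

**The two regimes.** Both can be read from Lemma 3.2. Constraining $m$ Hermite modes contributes $\frac m2\log n$ to the free energy. The argument uses $m^2$ neurons, which requires $m\le\sqrt H$. Sorting them loses $\log((m^2)!)$, which is affordable up to $m$ of order $\log n/\log\log n$. The smaller of these two limits is $m_n$.

**Comparison with the original proof.** The lower bound in [5] uses the first term of a Cauchy–Binet expansion, eigenvalue interlacing, and a separated/clustered dichotomy. The dichotomy requires a separation scale, a net, a union bound over grid configurations, and an estimate for preimages under $w\mapsto w^2$. Lemma 3.2 replaces these steps with one square Vandermonde determinant and the volume (5). We do not recover the two-sided pointwise determinant estimates of [5, Section 5] or the variational RLCT formula of its appendix. The main theorem needs neither.

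**Sources of the ingredients.** The expansion (3), its Vandermonde structure, and the two parameter choices for the upper bound come from [5], up to constants. Moving a kernel determinant to feature space, as in Lemma 3.1, is standard in bounds on Gaussian process information gain [4]. In that setting the rate $(\log n)^2/\log\log n$ is known for the maximum over designs for the one-dimensional squared exponential kernel [3]. Such a maximum gives no lower bound on $F_H$, for which nearly degenerate configurations must be controlled. Formula (5) is, up to normalization, the classical joint density of selected uniform order statistics [2, Chapter 2]. We know of no earlier use of the square ranks to cancel the Vandermonde singularity in a free energy.
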